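# Momentum in factored gradient descent is an interior-point method, with applications in matrix sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that gradient descent with momentum on the factorization $X=UU^\top$, suitably started, is a path-following interior-point method. The algorithm is the Accelerated Procrustes Flow of Ajayi et al., with constant step size and constant momentum, run on a factor with $2n$ columns. We only choose its parameters and its start, whose velocity essentially rotates the factor. We prove the following. *i)* The rotation creates the barrier $\operatorname{Tr}X^{-1}$, which the algorithm never evaluates, and the iterates follow its central path. *ii)* The method therefore minimizes every least-squares loss over the unit-trace PSD matrices to accuracy $\varepsilon$ in polynomially many iterations, with no restricted isometry, genericity or randomness. *iii)* On strictly feasible problems it converges linearly to an exact solution, which is $\varepsilon$-close to the solution minimizing $\operatorname{Tr}X^{-1}$. The measurements need not commute. *iv)* The results apply to quantum state tomography with any set of observables.

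---

Momentum (Polyak 1964; Nesterov 1983) is usually understood as a way to move faster along the route of gradient descent. Its analyses for matrix factorization reflect this view. They work where plain gradient descent already succeeds, for instance near a solution and under restricted isometry.

For arbitrary instances, two kinds of general guarantee are available. *i)* Randomly initialized momentum methods avoid strict saddles almost surely (O'Neill and Wright 2017; Sun et al. 2019). Such statements give no running time, and for gradient descent the time can be exponential (Du et al. 2017). *ii)* Polynomial bounds hold once random perturbations and safeguards are added to the algorithm (Jin, Netrapalli, and Jordan 2017).

We start from a difficulty in Ajayi et al. (2018). A factor $U$ is determined by $UU^\top$ only up to rotation, and momentum mixes two iterates whose rotations may differ. Their convergence theorem pays for this mismatch with an additive error. We show that the mismatch can instead guarantee global convergence. A rotating factor carries angular momentum, which keeps it away from singular matrices. Friction then weakens this barrier geometrically, as an interior-point method would.

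This leads to two results.

- With an explicit start, the unmodified recursion stays close to a central path and reaches the global optimum in polynomial time (Theorem 1 and Corollary 1). The solution may have any rank and any condition number, and the data may be noisy.
- On strictly feasible problems, the implicit regularizer of the method is the convex function $\operatorname{Tr}X^{-1}$ (Theorem 2).

The results have two limitations. The factor has $2n$ columns, so it saves no memory. The degrees of our polynomials are absolute constants that we do not compute, and we claim no speed advantage over convex solvers.

## 1 Setup

Let $\mathcal A(X)_l=\operatorname{Tr}(A_lX)$ for symmetric $A_1,\dots,A_m\in\mathbb R^{n\times n}$, and let $y\in\mathbb R^m$ be arbitrary. We study

$$f^\star=\min_{X\succeq0}f(X),\qquad f(X)=\tfrac12\|\mathcal A(X)-y\|_2^2, \tag{1}$$

through the non-convex function $F(U)=f(UU^\top)$. Write $\mathcal A^\dagger$ for the adjoint and $\mathcal H=\mathcal A^\dagger\mathcal A$. In place of the restricted isometry property (RIP), we use a normalization.

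**Definition 1.** The map $\mathcal A$ is *unital* if $\mathcal H(I)=I$.

This holds whenever one measurement matrix is $I/\sqrt n$ and the others are traceless. Section 4 reduces arbitrary measurements to this case. For a unital map,

$$\operatorname{Tr}X=\langle\mathcal A(I),\mathcal A(X)\rangle\le\sqrt n\,\|\mathcal A(X)\|_2, \tag{2}$$

so $f$ has compact sublevel sets on the PSD cone.

**Definition 2.** The *central path* of (1) consists of the points

$$X_\omega=\operatorname*{arg\,min}_{X\succ0}\ \big\{f(X)+\omega^2\operatorname{Tr}X^{-1}\big\},\qquad\omega>0 .$$

This is the matrix form of the inverse barrier (Fiacco and McCormick 1968). The minimizer exists, is unique, and satisfies $\nabla f(X_\omega)=\omega^2X_\omega^{-2}$.

## 2 Accelerated Procrustes Flow with Spin and Main Results

The recursion of Ajayi et al. (2018) is

$$U_{i+1}=Z_i-\eta\,\nabla f(Z_iZ_i^\top)Z_i,\qquad Z_{i+1}=U_{i+1}+\mu(U_{i+1}-U_i). \tag{3}$$

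They start it at rest, with $Z_0=U_0$. We give it an initial velocity.

**Preliminaries.** Take $n=1$ and two columns. Then $U$ is a particle in the plane and $X=|U|^2$. The force is radial, so only friction changes the angular momentum $\omega$. The angular motion has squared speed $\omega^2/X$, and this term acts on $X$ as an extra potential. Lemma 2 shows that in dimension $n$ the extra potential is exactly $\omega^2\operatorname{Tr}X^{-1}$, whatever the measurements are. We call $\omega$ the *spin*.

**The algorithm.** The input $N$ bounds the size of the problem and the inverse accuracy. The numbers $a<b<c$ are absolute constants fixed in the proofs.

> **Algorithm 1** (Accelerated Procrustes Flow with spin)
>
> **Input:** $\mathcal A$, $y$, $N$.
>
> 1. Set $\delta=N^{-a}$, $\gamma=N^{-b}$, $h=N^{-c}$ and $\rho=\gamma^{-2}$.
> 2. Set $\eta=h^2$ and $\mu=e^{-\gamma h}$.
> 3. Set $\Gamma_1=[\,I\ \ 0\,]$ and $\Gamma_2=[\,0\ \ I\,]$, both of size $n\times2n$.
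> 4. Set $U_0=\rho\,\Gamma_1$ and $Z_0=(1-\gamma h/3)\,U_0+h\rho^2\,\Gamma_2$.
> 5. Iterate (3).

Up to a scalar close to one, $Z_0$ is $U_0$ times a small rotation.

**Main theorem.** Put $\omega_i=\rho^3\mu^i$, and let $J$ be the last index with $\omega_J\ge\delta$. Then $J\le N^{O(1)}$.

**Theorem 1** (Path following and global convergence). *There are absolute constants $a,b,c$ for which the following holds. Let $\mathcal A$ be unital, $\varepsilon\in(0,1)$, and $N\ge\max\{2,\,n,\,\|\mathcal A\|,\,\|y\|_2,\,1/\varepsilon\}$. The iterates of Algorithm 1 satisfy*

$$(1-\varepsilon)X_{\omega_i}\preceq U_iU_i^\top\preceq(1+\varepsilon)X_{\omega_i}\qquad\text{for all }0\le i\le J,$$

*and*

$$f(U_iU_i^\top)\le f^\star+\varepsilon\qquad\text{for all }i\ge J .$$

Thus $\mu^2$ is the factor by which each iteration reduces the barrier weight. The algorithm inverts no matrix and solves no Newton system.

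When there are many solutions, the next theorem identifies the one that is found.

**Theorem 2** (Linear convergence and implicit regularization). *In the setting of Theorem 1, suppose that $\mathcal A(X)=y$ has a solution $X\succeq I/N$, and that the nonzero singular values of $\mathcal A$ are at least $1/N$. Let*

$$X^{\rm c}=\operatorname*{arg\,min}\big\{\operatorname{Tr}X^{-1}:\ X\succ0,\ \mathcal A(X)=y\big\}.$$

*Then $U_iU_i^\top$ converges to a matrix $X_\infty$ with $\mathcal A(X_\infty)=y$ and $\|X_\infty-X^{\rm c}\|_F\le\varepsilon$. For an absolute constant $C$ and all $i$,*

$$\|U_iU_i^\top-X_\infty\|_F\le N^Ce^{-i/N^C}.$$

The proofs are in the appendices. The main difficulty is that the same friction damps the oscillations around the path and removes the spin. Lowering it slows the path but weakens the damping equally, so a direct energy estimate loses an exponential factor. We remove the friction by a change of variables and control the total *action* of the oscillations instead. This needs no separation between their frequencies.

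**Remark 1.** The proofs allow any $\Gamma_1,\Gamma_2\in\mathbb R^{n\times k}$ whose stack $\Gamma\in\mathbb R^{2n\times k}$ satisfies $\|\Gamma\Gamma^\top-I\|_2\le h$. Independent $\mathcal N(0,1/k)$ entries qualify with high probability for polynomially large $k$. A wide factor with independent Gaussian positions and velocities, scaled as in step 4, therefore carries spin automatically.

**Remark 2.** A fixed start needs width proportional to $n$. If $2k<n$, choose a unit vector $v$ orthogonal to the columns of $U_0$ and $Z_0$. Let $\mathcal A$ be an isometry and $y=\mathcal A(vv^\top)$. All iterates of (3) remain orthogonal to $v$, so $f\ge1/2$ forever, while $f^\star=0$.

## 3 Related Work

Factored methods go back to Burer and Monteiro (2003), and Procrustes Flow to Tu et al. (2016). Momentum variants are analyzed locally by Ajayi et al. (2018), Kim et al. (2021), and Li and Lin (2017). Xu et al. (2024) prove acceleration for fully observed factorization from an unbalanced start. Polynomial bounds for gradient descent from small initialization are known under RIP (Li, Ma, and Zhang 2017; Stöger and Soltanolkotabi 2021). For general semidefinite programs, Cifuentes and Moitra (2022) use randomly perturbed data and second-order stationarity, at much smaller width than ours. We know of no earlier polynomial bound for deterministic factored gradient descent, with or without momentum, that covers arbitrary measurements.

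The closest work on the mechanism is by Marcotte, Gribonval, and Peyré (2024), who derive the conservation laws of momentum flows, including the angular momentum used here; see also Tanaka and Kunin (2021). Zhang and Peyré (2026) study heavy-ball flow for two-layer linear networks through the joint covariance of positions and velocities. They prove linear convergence under an initialization condition that keeps the position covariance uniformly positive definite. Theorem 1 also covers singular solutions, for which that covariance must degenerate.

Gunasekar et al. (2017) identified the implicit regularizer of gradient flow from small initialization for commuting measurements. Their conjecture for the non-commuting case was refuted by Li, Luo, and Lyu (2021). Theorem 2 concerns a different regime and needs no commutativity.

Our tools come from mechanics. Lemma 2 is a matrix Ermakov–Pinney equation (Pinney 1950), familiar from Gaussian wave packets (Hagedorn 1980). The substitution in Lemma 5 is the classical one for the damped Duffing oscillator. Lemma 4 is a quantitative adiabatic theorem in the tradition of Kato (1950) and Leung and Meyer (1975). Related ideas underlie quantum Hamiltonian descent (Leng et al. 2023) and the quantum central path method (Augustino et al. 2023), which simulate a Schrödinger equation.

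## 4 Quantum state tomography (QST)

In tomography the unknown has trace one. In that case no assumption on the measurements is needed.

**Corollary 1.** *Let $\mathcal A$ and $y$ be arbitrary, and let $N\ge\max\{2,n,\|\mathcal A\|,\|y\|_2,1/\varepsilon\}$. After the preprocessing below, $N^{O(1)}$ iterations of Algorithm 1 give a matrix $X$ such that $X/\operatorname{Tr}X$ minimizes $f$ over $\{X\succeq0,\ \operatorname{Tr}X=1\}$ to accuracy $\varepsilon$.*

*Proof.* Replace $A_l$ by $A_l-\frac{\operatorname{Tr}A_l}{n}I$ and $y_l$ by $y_l-\frac{\operatorname{Tr}A_l}{n}$. The resulting loss $g$ equals $f$ on matrices of trace one. Let $g^\star$ be its minimum over those that are PSD.

For $\beta>0$, the loss $\frac1{2n}(\operatorname{Tr}X-1)^2+\beta g(X)$ comes from a unital map. Applying Theorem 1 to it with accuracy $\beta\varepsilon/2$ gives

$$g(X)\le g^\star+\varepsilon/2,\qquad(\operatorname{Tr}X-1)^2\le2n\beta(g^\star+\varepsilon).$$

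Take $\beta=N^{-C}$ with $C$ a large constant. Then dividing $X$ by its trace changes $g$ by at most $\varepsilon/2$. ∎

With one slack variable, this covers the approximate solution of every semidefinite feasibility problem with a trace bound. Hermitian problems are covered through the embedding $M\mapsto\left[\begin{smallmatrix}\Re M&-\Im M\\ \Im M&\Re M\end{smallmatrix}\right]$, which respects products and adjoints.

Pauli observables other than the identity are traceless. Any set of them that includes the identity is therefore unital after scaling. By (2), all PSD solutions of $\mathcal A(X)=\mathcal A(X^\star)$ have the same trace. So whenever nuclear norm minimization recovers $X^\star$, it is the only PSD solution, as observed by Kalev, Kosut, and Deutsch (2015). The output of Algorithm 1 then tends to $X^\star$ as $\varepsilon\to0$. For rank $r$, this holds with high probability for $O(rn\log^6n)$ random Pauli observables (Liu 2011).

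## 5 Conclusion

The rotational symmetry of $UU^\top$ gives momentum methods a conservation law. With a suitable start, this law makes Accelerated Procrustes Flow follow a central path. This yields global convergence in polynomial time and, on strictly feasible problems, an explicit implicit regularizer. It remains open how small the polynomial can be made, and whether spin helps randomly initialized thin factors.

## References

- Ajayi, Mildebrath, Kyrillidis, Kollias, Ubaru, Bouchard (2018). Provably convergent acceleration in factored gradient descent with applications in matrix sensing. arXiv:1806.00534.
- Augustino, Leng, Nannicini, Terlaky, Wu (2023). A quantum central path algorithm for linear optimization. Preprint.
- Burer, Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*
- Cifuentes, Moitra (2022). Polynomial time guarantees for the Burer–Monteiro method. *NeurIPS*.
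- Du, Jin, Lee, Jordan, Póczos, Singh (2017). Gradient descent can take exponential time to escape saddle points. arXiv:1705.10412.
- Fiacco, McCormick (1968). *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*.
- Gunasekar, Woodworth, Bhojanapalli, Neyshabur, Srebro (2017). Implicit regularization in matrix factorization. *NeurIPS*.
- Hagedorn (1980). Semiclassical quantum mechanics I. *Commun. Math. Phys.*
- Jin, Netrapalli, Jordan (2017). Accelerated gradient descent escapes saddle points faster than gradient descent. arXiv:1711.10456.
- Kalev, Kosut, Deutsch (2015). Quantum tomography protocols with positivity are compressed sensing protocols. *npj Quantum Inf.*
- Kato (1950). On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*.
- Kim, Kollias, Kalev, Wei, Kyrillidis (2021). Fast quantum state reconstruction via accelerated non-convex programming. arXiv:2104.07006.
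- Leng, Hickman, Li, Wu (2023). Quantum Hamiltonian descent. Preprint.
- Leung, Meyer (1975). Adiabatic invariants for linear Hamiltonian systems. *J. Differential Equations*.
- Li, Lin (2017). Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*.
- Li, Ma, Zhang (2017). Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. arXiv:1712.09203.
- Liu (2011). Universal low-rank matrix recovery from Pauli measurements. *NeurIPS*.
- Marcotte, Gribonval, Peyré (2024). Keep the momentum: conservation laws beyond Euclidean gradient flows. arXiv:2405.12888.
- Nesterov (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*
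- O'Neill, Wright (2017). Behavior of accelerated gradient methods near critical points of nonconvex functions. arXiv:1706.07993.
- Pinney (1950). The nonlinear differential equation $y''+p(x)y+cy^{-3}=0$. *Proc. AMS*.
- Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*
- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. arXiv:2106.15013.
- Sun, Li, Quan, Jiang, Li, Dou (2019). Heavy-ball algorithms always escape saddle points. arXiv:1907.09697.
- Tanaka, Kunin (2021). Noether's learning dynamics. *NeurIPS*.
- Tu, Boczar, Simchowitz, Soltanolkotabi, Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Xu, Wang, Zhao, Ward, Tao (2024). Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. arXiv:2410.09640.
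- Zhang, Peyré (2026). Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

## A Supporting lemmata

Matrix norms without a subscript are Frobenius norms. For $\Lambda\in\{N,1/\delta,1/\gamma\}$, we write $O_\Lambda(x)$ for a quantity of norm at most $\Lambda^Cx$, where $C$ is an absolute constant that does not depend on $a,b,c$. Since $n\le N\le1/\delta\le1/\gamma$, this absorbs dimension factors.

We fix $a$, then $b$, then $c$, each sufficiently large. This makes $O_N(\sqrt\delta)$, then $O_{1/\delta}(\gamma)$, then $O_{1/\gamma}(h)$ as small as the finitely many estimates below require. The matrix $\Gamma$ is as in Remark 1.

Put $V_i=(Z_i-U_i)/h$ and $G_i=\nabla f(Z_iZ_i^\top)$. Recursion (3) becomes

$$U_{i+1}=U_i+hV_i-h^2G_iZ_i,\qquad V_{i+1}=\mu(V_i-hG_iZ_i),\qquad Z_i=U_i+hV_i. \tag{4}$$

**Lemma 1** (Energy). *Let $\mathcal E_i=F(U_i)+\mu^{-2}\|V_i\|^2$. For all $i$,*

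$$\mathcal E_{i+1}\le\mathcal E_i-\gamma h\|V_i\|^2,$$

*and $U_i,V_i,G_i=O_{1/\gamma}(1)$.*

*Proof.* Suppose inductively that $\mathcal E_i\le\mathcal E_0=O_{1/\gamma}(1)$. By (2), $U_i$ and $V_i$ are $O_{1/\gamma}(1)$, and hence so are $Z_i$, $G_i$ and $U_{i+1}$. On a ball containing $U_i,Z_i,U_{i+1}$, the gradient of $F$ has Lipschitz constant $\ell=O_{1/\gamma}(1)$. With $g=G_iZ_i=\frac12\nabla F(Z_i)$,

$$\begin{aligned}
F(U_{i+1})&\le F(Z_i)-2h^2\|g\|^2+\tfrac\ell2h^4\|g\|^2,\\
F(Z_i)&\le F(U_i)+2h\langle g,V_i\rangle+\tfrac\ell2h^2\|V_i\|^2,\\
\mu^{-2}\|V_{i+1}\|^2&=\|V_i\|^2-2h\langle g,V_i\rangle+h^2\|g\|^2 .
\end{aligned}$$

Add the three lines and use $\ell h\le2\gamma$. This gives $\mathcal E_{i+1}\le F(U_i)+(1+\gamma h)\|V_i\|^2$. Finally, $\mu^{-2}\ge1+2\gamma h$. ∎

We compare the iterates with a *linear* differential equation driven by their own gradients. Let $G(t)=G_i$ for $ih\le t<(i+1)h$, and let $W(t)\in\mathbb R^{n\times2n}$ solve

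$$\ddot W+\gamma\dot W+G(t)W=0,\qquad W(0)=[\,\rho I\ \ 0\,],\qquad\dot W(0)=[\,-\tfrac{\gamma\rho}3I\ \ \ \rho^2I\,]. \tag{5}$$

Differential identities are understood away from the jumps of $G$. Define

$$X=WW^\top,\qquad\omega(t)=\rho^3e^{-\gamma t},\qquad\Psi=\begin{bmatrix}W\\ \dot W\end{bmatrix},\qquad\mathbb J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

**Lemma 2** (Spin creates a barrier). *For all $t$, we have $\Psi^\top\mathbb J\Psi=\omega\mathbb J$ and $X\succ0$. The matrix $B=\dot WW^\top X^{-1}$ is symmetric, and*

$$\|\dot W\|^2=\operatorname{Tr}(BXB)+\omega^2\operatorname{Tr}X^{-1}, \tag{6}$$

$$\dot X=BX+XB,\qquad\dot B=-\gamma B-B^2+\omega^2X^{-2}-G. \tag{7}$$

*Proof.* We have $\dot\Psi=M\Psi$ with $M=\left[\begin{smallmatrix}0&I\\-G&-\gamma I\end{smallmatrix}\right]$. Since $G$ is symmetric, $M^\top\mathbb J+\mathbb JM=-\gamma\mathbb J$. The first identity holds at $t=0$, and hence for all $t$.

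Thus $\Psi/\sqrt\omega$ is symplectic, and so is its transpose. The matrix

$$\Sigma=\Psi\Psi^\top=\begin{bmatrix}X&C^\top\\ C&\Pi\end{bmatrix},\qquad C=\dot WW^\top,\quad\Pi=\dot W\dot W^\top,$$

is therefore positive definite and satisfies $\Sigma\mathbb J\Sigma=\omega^2\mathbb J$. The top blocks of this equation read $XC=C^\top X$ and $X\Pi-(C^\top)^2=\omega^2I$. Hence $B=CX^{-1}$ is symmetric and $\Pi=BXB+\omega^2X^{-1}$, which gives (6).

For (7), substitute $\dot X=C+C^\top$ and $\dot C=\Pi-\gamma C-GX$ into $\dot B=(\dot C-B\dot X)X^{-1}$. ∎

**Lemma 3** (Comparison). *Let $\Psi_i=\left[\begin{smallmatrix}U_i\\V_i\end{smallmatrix}\right]$ and $E(t)=G(t)-\nabla f(X(t))$. Whenever $\omega(t)\ge\gamma^2$ and $i=\lfloor t/h\rfloor$,*

$$\|\Psi_i\Psi_i^\top-\Psi(t)\Psi(t)^\top\|\le\gamma^{10},\qquad\|E(t)\|\le\gamma^{10}.$$

*Proof.* Here $O$ means $O_{1/\gamma}$. The times in question are $O(1)$. By (4) and Lemma 1,

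$$\Psi_{i+1}=e^{hM(ih)}\Psi_i+O(h^2),\qquad\text{while}\qquad\Psi((i+1)h)=e^{hM(ih)}\Psi(ih).$$

Put $D_i=\Psi(ih)^{-1}\Psi_i$, so that $D_0=\Gamma$. Suppose $\|D_i-\Gamma\|\le\frac14$. Then $\sigma_{2n}(D_i)\ge\frac12$, so $\Psi=O(1)$ on $[ih,(i+1)h]$. Lemma 2 gives $\|\Psi^{-1}\|=\|\Psi\|/\omega=O(1)$ there. Hence $D_{i+1}=D_i+O(h^2)$.

There are $O(1/h)$ steps, so induction gives $D_i=\Gamma+O(h)$ throughout. Thus $D_iD_i^\top=I+O(h)$ and $\Psi_i\Psi_i^\top=\Psi(t)\Psi(t)^\top+O(h)$. Since $Z_i=U_i+O(h)$, we also get $E=O(h)$. Both errors are at most $\gamma^{10}$ when $c$ is large. ∎

In the next two lemmata, $O$ means $O_{1/\delta}$. We use the variable $s=\omega^{-1/3}$ and a new time $\theta$ with $d\theta=dt/s$. A prime denotes $d/d\theta$, and $\partial$ denotes $d/ds$. As $\omega$ falls from $\rho^3$ to $\delta$, the variable $s$ rises from $s_0=\gamma^2$ to $s_1=\delta^{-1/3}$, with

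$$s'=\gamma s^2/3. \tag{8}$$

**Lemma 4** (Slowly varying oscillators). *Let $S(s)$, for $s\in[s_0,s_1]$, be smooth symmetric positive definite matrices of even order at most $2N^2$. Suppose $S,S^{-1},\partial S,\partial^2S=O(1)$. Let $\mathbb J$ have the same order. Then every solution of $\xi'=\mathbb JS(s)\xi$ satisfies $\xi(\theta_2)=O(\|\xi(\theta_1)\|)$ for any two times in this range.*

*Proof.* Let $L=\mathbb JS$. Then $L=S^{-1/2}TS^{1/2}$, where $T=S^{1/2}\mathbb JS^{1/2}$ is skew-symmetric. The eigenvalues of $|T|=(-T^2)^{1/2}$ lie between the extreme eigenvalues of $S$. Put

$$\Omega=S^{-1/2}|T|S^{1/2},\qquad K=L\Omega^{-1}.$$

Then $K$ commutes with $\Omega$ and $L$, and $K^2=-I$. The matrix $\mathbb J^{-1}K=S^{1/2}|T|^{-1}S^{1/2}$ is positive definite, and both it and its inverse are $O(1)$. These matrices are built from products, and from inverses and square roots of positive definite matrices with spectra in $[\delta^{C},\delta^{-C}]$. Hence their first two derivatives in $s$ are $O(1)$.

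Differentiating $K^2=-I$ shows that $\partial K$ anticommutes with $K$. So does

$$R=\int_0^\infty e^{-u\Omega}\,K\,\partial K\,e^{-u\Omega}\,du,$$

which solves $\Omega R+R\Omega=K\,\partial K$. The integral gives $R=O(1)$. Differentiating the equation and solving it in the same way gives $\partial R=O(1)$. Moreover,

$$RL-LR=-K(R\Omega+\Omega R)=\partial K. \tag{9}$$

Define the corrected action $\mathcal I=\xi^\top\mathbb J^{-1}(K-s'R)\xi$. Since $s'=O(\gamma)$, it is within a factor of two of $\xi^\top\mathbb J^{-1}K\xi$. Using $L^\top\mathbb J^{-1}=-\mathbb J^{-1}L$, and then (9) and (8),

$$\mathcal I'=\xi^\top\mathbb J^{-1}\big(s'\partial K-s'(RL-LR)-(s'R)'\big)\xi=-\tfrac{\gamma s'}3\,\xi^\top\mathbb J^{-1}\partial(s^2R)\,\xi .$$

Thus $\partial\log\mathcal I=O(\gamma)$ for a nonzero solution. Over $[s_0,s_1]$, the action changes by a factor of at most two. ∎

**Lemma 5** (Tracking). *While $\omega=\omega(t)\ge\delta$,*

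$$X_\omega^{-1}=O(1),\qquad X_\omega^{-1/2}X(t)X_\omega^{-1/2}=I+O(\gamma^2).$$

*If also $\omega\le1$, then $B=O(\gamma)$, and both $X-X_\omega$ and its time derivative are $O(\gamma^2)$.*

*Proof.* **Step 1: removing the friction.** Put

$$Y=s^2X,\qquad P=s\big(B+\tfrac\gamma3I\big),\qquad z=(Y,P).$$

Initially $z=(I,0)$. Substituting in (7), with $\dot s=\gamma s/3$, gives

$$Y'=PY+YP,\qquad P'=-P^2+Y^{-2}-\mathcal A^\dagger\big(\mathcal A(Y)-s^2y\big)+\tfrac29\gamma^2s^2I-s^2E .$$

On pairs of symmetric matrices, with $\mathbb J(Y,P)=(P,-Y)$ and $q=(0,\frac29I)$, this is

$$z'=\mathbb J\nabla H_s(z)+\gamma^2s^2q-(0,s^2E), \tag{10}$$

where

$$H_s(Y,P)=\operatorname{Tr}(PYP)+\operatorname{Tr}Y^{-1}+\tfrac12\|\mathcal A(Y)-s^2y\|_2^2 .$$

**Step 2: the minimizer of $H_s$.** For $s\in[0,s_1]$, let $z_0(s)=(Y_*(s),0)$ minimize $H_s$ over $Y\succ0$. Rescaling Definition 2 gives $Y_*(s)=s^2X_\omega$ for $s>0$. Unitality gives $Y_*(0)=I$.

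Since $H_s(z_0)\le H_s(I,0)=O(1)$, the barrier term and (2) give $Y_*,Y_*^{-1}=O(1)$. The Hessian of $H_s$ at $z_0$ is block diagonal. Its value in the direction $(D_1,D_2)$ is

$$\|\mathcal A(D_1)\|_2^2+2\operatorname{Tr}\big(Y_*^{-1}D_1Y_*^{-1}D_1Y_*^{-1}\big)+2\operatorname{Tr}(D_2Y_*D_2).$$

So it is positive definite, with inverse $O(1)$. Derivatives of $H_s$ of any fixed order are $O(1)$ within distance $\frac12\lambda_{\min}(Y_*)$ of $z_0$. Differentiating $\nabla H_s(z_0)=0$ shows that derivatives of $z_0$ of any fixed order are also $O(1)$ on $[0,s_1]$.

**Step 3: an approximate solution.** Let $L_0=\mathbb J\nabla^2H_s(z_0)$. Define $z_1(s)$ and $z_2(s)$ by

$$L_0z_1=\tfrac13\partial z_0,\qquad L_0z_2=\tfrac13\partial(s^2z_1)-\tfrac{s^2}2\,\mathbb J\nabla^3H_s(z_0)[z_1,z_1]-q .$$

These functions and their first two derivatives are $O(1)$. Set

$$\hat z=z_0+\gamma s^2z_1+\gamma^2s^2z_2 .$$

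Use (8) and expand $\nabla H_s$ at $z_0$. The terms of orders $\gamma$ and $\gamma^2$ cancel, which leaves

$$\hat z'=\mathbb J\nabla H_s(\hat z)+\gamma^2s^2q+O(\gamma^3s^3). \tag{11}$$

Since $\hat z-z_0=O(\gamma)$, the matrices $S(s)=\nabla^2H_s(\hat z)$ satisfy the hypotheses of Lemma 4.

**Step 4: the error.** Let $\xi=z-\hat z$. Initially $z=z_0(0)$, so $\xi=O(s_0^2)$. While $\|\xi\|\le\gamma$, equations (10) and (11) and Lemma 3 give

$$\xi'=\mathbb JS\xi+O\big(\|\xi\|^2+\gamma^3s^3+\gamma^{10}s^2\big).$$

Put $w=s_0^2+\gamma^2s^2$, which increases with time. By (8), integrals from the start to the current time satisfy

$$\int\gamma^3s^3\,d\theta\le\tfrac32w,\qquad\int\gamma^{10}s^2\,d\theta\le w,\qquad\int w\,d\theta\le\frac{3s_0}\gamma+3\gamma s_1=3\gamma(1+s_1).$$

Variation of constants and Lemma 4 now give, for some $\kappa=O(1)$,

$$\|\xi\|\le\kappa\Big(w+\int\|\xi\|^2d\theta\Big).$$

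Suppose $\|\xi\|\le2\kappa w$ up to the current time. This is less than $\gamma$, because $w=O(\gamma^2)$. The last integral is then at most $12\kappa^2\gamma(1+s_1)w\le w/2$, so in fact $\|\xi\|\le\frac32\kappa w$. By continuity, $\xi=O(\gamma^2)$ on the whole range.

**Step 5: returning to $X$.** By the block structure of $L_0$, we have $z_1=(0,P_1)$ with $P_1Y_*+Y_*P_1=\frac13\partial Y_*$. Therefore

$$Y=Y_*+O(\gamma^2),\qquad P=\gamma s^2P_1+O(\gamma^2),\qquad Y'=PY+YP=Y_*'+O(\gamma^2).$$

The claims follow from $X=s^{-2}Y$, $X_\omega=s^{-2}Y_*$ and $B=P/s-\frac\gamma3I$. For the last ones, note that $\omega\le1$ means $s\ge1$. ∎

## B Detailed proof of Theorem 1

For $i\le J$ we have $\omega(ih)=\omega_i\ge\delta$. Lemmata 3 and 5 give

$$X_{\omega_i}^{-1/2}\,U_iU_i^\top\,X_{\omega_i}^{-1/2}=I+O_{1/\delta}(\gamma^2).$$

This proves the first claim.

For the second claim, let $\omega=\omega_J\in[\delta,2\delta]$ and $Q=\nabla f(X_\omega)=\omega^2X_\omega^{-2}\succ0$. Comparing $X_\omega$ with $I$ in Definition 2 gives $f(X_\omega)\le f(I)+n$, so $Q=O_N(1)$. If $X^\star$ minimizes (1), convexity gives

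$$f(X_\omega)-f^\star\le\langle Q,X_\omega-X^\star\rangle\le\langle Q,X_\omega\rangle=\omega^2\operatorname{Tr}X_\omega^{-1}=\omega\operatorname{Tr}Q^{1/2}=O_N(\delta).$$

By Lemma 3, identity (6) and Lemma 5,

$$\mathcal E_J=f(X_\omega)+\omega^2\operatorname{Tr}X_\omega^{-1}+O_{1/\delta}(\gamma^2)\le f^\star+O_N(\delta)+O_{1/\delta}(\gamma^2)\le f^\star+\varepsilon .$$

By Lemma 1, $F(U_i)\le\mathcal E_i\le\mathcal E_J$ for every $i\ge J$. ∎

## C Detailed proof of Theorem 2

Here $O$ means $O_N$. After iteration $J$, the remaining energy could still move the iterates a long way within the solution set. We first follow the path until the spin is much smaller than the friction. We then bound the remaining movement.

**Step 1: the end of the path.** Write $u=\omega^2\le1$ and $\phi_u(X)=f(X)+u\operatorname{Tr}X^{-1}$, and let $\bar X_u=X_{\sqrt u}$ be the minimizer of $\phi_u$. From

$$\phi_u(\bar X_u)\le u\operatorname{Tr}(X^{\rm c})^{-1}\le unN \tag{12}$$

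and (2), we get $\bar X_u,\bar X_u^{-1}=O(1)$. Let $\mathcal B$ be the Hessian of $\operatorname{Tr}X^{-1}$ at $\bar X_u$. Then $\mathcal B$, $\mathcal B^{-1}$ and $u(\mathcal H+u\mathcal B)^{-1}$ are $O(1)$. The tangent $T_u=d\bar X_u/du$ solves

$$(\mathcal H+u\mathcal B)\,T_u=\bar X_u^{-2}. \tag{13}$$

The right side equals $\nabla f(\bar X_u)/u$, so it lies in the range of $\mathcal H$. By the assumption on singular values, it equals $\mathcal H(R)$ for some $R=O(1)$. Hence

$$T_u=R-u(\mathcal H+u\mathcal B)^{-1}\mathcal BR=O(1).$$

Differentiating (13) then gives $u\,dT_u/du=O(1)$.

Since $T_u$ is bounded, $\bar X_u$ has a limit as $u\to0$. By (12), this limit solves $\mathcal A(X)=y$, and its barrier value is at most that of $X^{\rm c}$. So the limit is $X^{\rm c}$, and $\bar X_u=X^{\rm c}+O(u)$.

**Step 2: tracking until $\omega=\delta\gamma$.** Define $t_1,t_2$ by $\omega(t_1)=\delta$ and $\omega(t_2)=\delta\gamma$. Then $t_2-t_1\le\gamma^{-2}$, and Lemma 3 applies up to $t_2$. With $u=\omega(t)^2$, put

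$$D=X-\bar X_u,\qquad e=\operatorname{Tr}(BXB)+\phi_u(X)-\phi_u(\bar X_u).$$

At $t_1$, Lemma 5 gives $D=O_{1/\delta}(\gamma^2)$ and $BX+XB=\dot X=-2\gamma uT_u+O_{1/\delta}(\gamma^2)$. Hence $B=O(\delta^2\gamma)$ and $e(t_1)=O(\delta^4\gamma^2)$.

Consider an interval $[t_1,t]\subseteq[t_1,t_2]$ on which

$$e\le\delta^3\gamma^2,\qquad\|D\|\le\tfrac12\lambda_{\min}(\bar X_u). \tag{14}$$

On this interval, strong convexity of the barrier gives $\|B\|^2+u\|D\|^2=O(e)$.

By (5), the quantity $\|\dot W\|^2+f(X)$ has derivative $-2\gamma\|\dot W\|^2-\langle E,\dot X\rangle$. Using (6), the identity $\dot u=-2\gamma u$, and convexity of $\operatorname{Tr}X^{-1}$,

$$\dot e\le-2\gamma u\big(\operatorname{Tr}X^{-1}-\operatorname{Tr}\bar X_u^{-1}\big)+O(\gamma^{10})\le2\gamma u\langle\bar X_u^{-2},D\rangle+O(\gamma^{10}).$$

Because $f$ is quadratic, $\nabla\phi_u(X)=(\mathcal H+u\mathcal B)D+O(u\|D\|^2)$. By (7), also $\nabla\phi_u(X)=-\dot B-\gamma B-B^2-E$. Pairing both expressions with $T_u$ and using (13) gives

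$$\langle\bar X_u^{-2},D\rangle=-\langle T_u,\dot B\rangle+O\big(e+\gamma\|B\|+\gamma^{10}\big).$$

Set $\tilde e=e+2\gamma u\langle T_u,B\rangle$. By Step 1, $\frac d{dt}(uT_u)=O(\gamma u)$. The terms containing $\dot B$ cancel, so

$$\frac{d\tilde e}{dt}\le O\big(\gamma u\,(e+\gamma\|B\|)+\gamma^{10}\big)=O\big(\gamma u\,\delta^{3/2}\gamma^2+\gamma^{10}\big).$$

Now $\int_{t_1}^\infty\gamma u\,dt=\delta^2/2$ and $e-\tilde e=O(\delta^{7/2}\gamma^2)$. It follows that $e=O(\delta^{7/2}\gamma^2)$. Since $u\ge\delta^2\gamma^2$, we also have $\|D\|^2=O(e/u)=O(\delta)$.

Both inequalities in (14) are therefore strict, and by continuity they hold up to $t_2$. At $i_2=\lfloor t_2/h\rfloor$, Lemma 3, (6) and (12) give

$$U_{i_2}U_{i_2}^\top=X^{\rm c}+O(\sqrt\delta),\qquad\mathcal E_{i_2}=O(\delta^2\gamma^2). \tag{15}$$

**Step 3: the remaining iterations.** Let $g_i=\nabla f(U_iU_i^\top)U_i$ for $i\ge i_2$. Suppose that, so far,

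$$\|U_iU_i^\top-X^{\rm c}\|\le\tfrac12\lambda_{\min}(X^{\rm c}). \tag{16}$$

The residual lies in the range of $\mathcal A$, so $F(U_i)=O(\|g_i\|^2)$. Also $\|g_i\|^2=O(F(U_i))$. By (4),

$$V_{i+1}=V_i-hg_i+O\big(\gamma h(\|V_i\|+\|g_i\|)\big),\qquad g_{i+1}=g_i+O\big(h\|V_i\|+h^2\|g_i\|\big).$$

Hence, for some $\kappa=O(1)$ with $\kappa\ge1$,

$$\langle g_{i+1},V_{i+1}\rangle\le\langle g_i,V_i\rangle-\tfrac h2\|g_i\|^2+\kappa h\|V_i\|^2 .$$

The quantity $\mathcal L_i=\mathcal E_i+\frac\gamma{2\kappa}\langle g_i,V_i\rangle$ is within a factor of two of $\mathcal E_i$. By Lemma 1, for an absolute constant $C$,

$$\mathcal L_{i+1}\le\mathcal L_i-\tfrac{\gamma h}2\|V_i\|^2-\tfrac{\gamma h}{4\kappa}\|g_i\|^2\le\big(1-\gamma hN^{-C}\big)\mathcal L_i .$$

Since $\|U_{i+1}-U_i\|=h\|V_{i+1}\|/\mu\le h\sqrt{\mathcal E_{i+1}}$, the total movement after $i_2$ is $O(\sqrt{\mathcal E_{i_2}}/\gamma)=O(\delta)$. Together with (15), this shows by induction that (16) holds for all $i\ge i_2$.

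Thus $U_i$ converges geometrically and $F(U_i)\to0$. The limit satisfies $\|X_\infty-X^{\rm c}\|=O(\sqrt\delta)\le\varepsilon$. Finally, $i_2$, $1/(\gamma h)$ and the norms of all iterates are bounded by a fixed power of $N$. After enlarging $C$, the stated rate holds for every $i$. ∎
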